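# Beating Random Worker Selection under Matrix-Level Local Privacy: A Threshold for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In spatial crowdsourcing, an untrusted platform hires $B$ of $n$ workers to cover tasks located among $m$ cells. Wang et al. do this without a trusted third party, protecting the requester and each single cell of a worker's location matrix. We ask how far this protection can be strengthened. Can the platform still beat random selection if each worker's *whole matrix* is $\epsilon$-locally differentially private and each task is $\epsilon_0$-differentially private? For equal charges, fixed $\epsilon$ and $B\le m\le\mathrm{poly}(n)$, we locate the threshold for every number $r$ of rounds, up to polylogarithmic factors. Let $c=B^2/n+me^{-\epsilon_0}$ and $\alpha_r=(2^{r-1}-1)/(2^r-1)$. If $c\ge n^{\alpha_r}\mathrm{polylog}(n)$, no protocol has a worst-case approximation ratio above $(1+o(1))B/n$, the ratio of random selection. If $c\le n^{\alpha_r}/\mathrm{polylog}(n)$, a polynomial-time protocol attains $(1-o(1))e^\epsilon B/n$, which is asymptotically optimal even with a trusted third party. For public tasks, the critical budgets are therefore about $n^{1/2},n^{2/3},n^{5/7},\dots$. Unlimited interaction stops at about $n^{3/4}$, whereas a trusted third party reaches $n/\mathrm{polylog}(n)$.

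**Index Terms**—Spatial crowdsourcing, worker selection, local differential privacy, lower bounds, round complexity.

## 1 Introduction

A spatial crowdsourcing platform needs to know where the tasks are and where the workers will go. Both kinds of information are sensitive. Wang et al. [1] proposed a bilateral framework in which the requester and the workers each upload one obfuscated report, after which the platform selects workers under a budget. No trusted third party takes part, and the strategy outperforms random selection in their simulations.

The worker guarantee of [1, Theorem 2] covers one cell at a time. With location budget $\epsilon_1$ per cell, the privacy loss for a matrix of $m$ cells is at least $m\epsilon_1$. Yet the privacy definition in [1] admits matrices as inputs, and its leakage metric concerns the whole matrix. Moreover, the approximation bound of [1, Theorem 6] concerns a utility computed from the reports, not the number of tasks actually completed. It is natural to seek a strategy that protects whole matrices and provably completes more tasks than random selection. We determine when one exists.

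The difficulty is that a worker's value depends on everyone else. She is valuable if she visits a task that few others visit, and she cannot tell this from her own matrix. The first challenge is thus how to *tell workers which of their cells are unimportant*. We find busy cells in stages. Once the busiest cells are announced, workers remove them, and their next reports resolve less busy cells.

The second challenge is how to *show that no protocol can skip a stage*. Reports may be arbitrary functions of a matrix, and a protocol may concentrate on a small part of the area. We construct an instance with $r$ levels of busy cells, in which each level conceals the next for one round.

The third challenge is how to *control the final choice*. The platform may hire only a tiny fraction of the workers, so a bound on the average report is insufficient. We bound the most informative of all $n$ reports.

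Our contributions, for equal charges, fixed $\epsilon$ and $B\le m\le\mathrm{poly}(n)$, are as follows.

- We identify the quantity $c=B^2/n+me^{-\epsilon_0}$, which we call the *clutter*. Its first term measures how many popular tasks an instance can contain without helping random selection. Its second measures how many false tasks the requester must introduce.
- We prove that $r$ rounds give no asymptotic improvement over random selection when $c$ exceeds $n^{\alpha_r}$ by a polylogarithmic factor (Theorem 3). The exponents are $0,\frac13,\frac37,\dots$, and $\frac12$ for unlimited interaction.
- We give an $r$-round strategy that achieves the largest possible improvement, a factor $(1-o(1))e^\epsilon$, when $c$ is below $n^{\alpha_r}$ by a polylogarithmic factor (Theorem 2). With a trusted third party, it tolerates clutter $n/\mathrm{polylog}(n)$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the strategy. Section 5 proves its guarantee and the matching lower bound. Section 6 draws consequences, and Section 7 concludes.

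## 2 Related Work

**Private Coverage and Worker Selection:** Gupta et al. [2] studied maximum coverage with public sets and private elements. Dhulipala and Li [3] protected single set–element incidences, which is the granularity of the worker guarantee in [1]. In our problem, each candidate set is one party's secret. Chen et al. [4] proved lower bounds for counting distinct elements in the non-interactive local model. That problem estimates a coverage value and does not select workers. We know of no earlier determination of the optimal ratio for our problem, even in one round.

**Round Complexity:** Assadi and Khanna [5] traded rounds against approximation for distributed maximum coverage under communication limits. Their hard instances, like ours, hide a few valuable elements among shared ones. Joseph et al. [6] separated levels of interaction in Local Differential Privacy (LDP) using problems from communication complexity, such as pointer chasing. Exponents with denominator $2^r-1$ also occur in the private hypothesis selection algorithms of Gopi et al. [7]. These results do not give thresholds for private coverage.

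**Techniques for Local Differential Privacy:** Our frequency estimator uses the random signs of Bassily and Smith [8], with clipping for sparse vectors as in Zhou et al. [9]. Finding frequent items of set-valued data in phases appears in Qin et al. [10]. The lower bound borrows three ideas: the factorization of private transcripts [11], coordinatewise comparison through Bessel's inequality [12], and the stable selection of a worst query from adaptive data analysis [13]. The layered instance and the induction over rounds are the new parts. We prove every borrowed step in the form needed.

## 3 System Model and Problem Formulation

### 3.1 System Model

The area is a set $X$ of $m$ cells. For the $k\times k$ grid of [1], $m=k^2$. We identify a location matrix with its set of nonzero cells. The requester holds the task set $T\subseteq X$, and worker $i\in[n]$ holds $A_i\subseteq X$. Every worker charges one unit, and the budget is an integer $B\ge1$. Define

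$$\mathrm{cov}(S)=\Big|T\cap\bigcup_{i\in S}A_i\Big|,\qquad \mathrm{OPT}=\max_{|S|\le B}\mathrm{cov}(S).$$

An *$r$-round protocol* begins with a public random string. In each round, the requester posts a message and then all workers post messages simultaneously. The requester may also post a closing message. Messages come from finite alphabets and may depend on the sender's input, her private coins, the public string and all earlier messages. The platform sees every message and outputs a set $S$ with $|S|\le B$. The architecture of [1] is a special case of $r=1$.

### 3.2 Privacy Model

**Definition 1** (Bilateral privacy). *A protocol is $(\epsilon,\epsilon_0)$-bilaterally private if, for every public string, the probability of each transcript changes by a factor of at most*

1. *$e^\epsilon$ when one set $A_i$ is replaced by any other set, and*
2. *$e^{\epsilon_0}$ when one task is added to or removed from $T$.*

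The first condition is [1, Definition 2] applied to whole matrices. The second is a prior-free counterpart of the per-task posterior bound in [1, Definition 3], though it is not the same condition. The value $\epsilon_0=\infty$ means that tasks are public.

For comparison, we also consider a *trusted third party* that sees the inputs and may post messages. The transcript must still satisfy Definition 1.

### 3.3 Problem Formulation

**Problem** [Beating random selection]: The *gain* of a protocol is

$$\frac nB\cdot\min_{\text{inputs with }\mathrm{OPT}>0}\frac{\mathbb E[\mathrm{cov}(S)]}{\mathrm{OPT}}.$$

Determine the supremum $G_r$ of the gain over bilaterally private $r$-round protocols, and $G_\infty=\sup_rG_r$.

**Lemma 1.** *$1\le G_r\le e^\epsilon$. The upper bound also holds with a trusted third party.*

*Proof.* A uniformly random $B$-set covers each coverable task with probability at least $B/n$. For the upper bound, take one task and let every $A_i$ be empty. Some worker is selected with probability at most $B/n$. Giving her the task makes $\mathrm{OPT}=1$ and raises that probability to at most $e^\epsilon B/n$. □

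Throughout, $b\ge1$ and $\underline\epsilon>0$ are constants, $n$ is sufficiently large in terms of them, and

$$B\le n,\qquad B\le m\le n^b,\qquad \epsilon\ge\underline\epsilon. \tag{1}$$

The parameters $B,m,\epsilon,\epsilon_0,r$ may vary with $n$. An event holds *overwhelmingly* if it fails with probability $n^{-\omega(1)}$.

TABLE 1: Key notations

| Notation | Description |
|---|---|
| $c=B^2/n+me^{-\epsilon_0}$ | Clutter |
| $\alpha_r=\frac{2^{r-1}-1}{2^r-1}$, $\alpha_\infty=\frac12$ | Threshold exponents |
| $L=e^\epsilon\ln n$ | Slack factor |
| $d_x$ | Number of workers who hold cell $x$ |

The strategy and the lower bound follow the same sequence. For finite $r$ and $1\le t\le r$, put $\sigma_t=n^{(2^{r-t}-1)/(2^r-1)}$. Then

$$\sigma_1=n^{\alpha_r},\qquad \sigma_{t+1}=\sigma_1\sqrt{\sigma_t/n},\qquad \sigma_r=1. \tag{2}$$

Since $0\le\frac12-\alpha_r\le2^{-r}$, we also have

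$$\sqrt n/e\le n^{\alpha_r}\le\sqrt n\qquad\text{whenever }2^r\ge\ln n. \tag{3}$$

## 4 Bilateral Privacy-preserving Strategy Design

In this section and Section 5.1, we assume $c\le n^{\alpha_r}L^{-32}$, or $c\le nL^{-32}$ if a trusted third party is available. Either assumption gives

$$B\le nL^{-16},\qquad L^{16}\le n. \tag{4}$$

Without a third party, we replace $r$ by $\min\{r,\lceil\log_2\ln n\rceil\}$. By (3), we then have $c\le e\sigma_1L^{-32}$.

### 4.1 The Confusion Strategy for the Requester

The requester posts a single set $U_0$. If $e^{\epsilon_0}\ge L$, she obtains it by flipping each entry of her task matrix independently with probability $1/(1+e^{\epsilon_0})$. Otherwise she posts $U_0=X$. In both cases, each task is retained independently with probability at least $1-1/L$, and

$$\mathbb E|U_0\setminus T|\le Lme^{-\epsilon_0}. \tag{5}$$

Because OPT is unknown, we work at several scales. Let $H=\lceil\log_2m\rceil+1$, so that $H+1\le L^2$. For $1\le h<H$, public coins form $U_h$ by retaining each cell of $U_{h-1}$ independently with probability $1/2$. Set $U_H=\emptyset$.

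### 4.2 The Confusion Strategy for Workers

To *report* a number $v\in[-1,1]$, a worker posts a fresh random sign with mean $v/L^5$. The privacy loss is at most $\ln\frac{1+L^{-5}}{1-L^{-5}}\le L^{-4}$.

**Lemma 2.** *Suppose each worker holds $R_i\subseteq X$ with $|R_i|\le s$, where $s\ge1$. With privacy loss $L^{-4}$ per worker, all counts $|\{i:x\in R_i\}|$ can overwhelmingly be estimated in one round within error $\tau(s)=2L^7\sqrt{ns}$. With a trusted third party, one can take $\tau(s)=2L^7s$.*

*Proof.* Draw fresh public uniform signs $g_{i,x}$. Worker $i$ clips $\sum_{x\in R_i}g_{i,x}/(L\sqrt s)$ to $[-1,1]$ and reports it as a sign $Y_i$. The estimate for $x$ is $L^6\sqrt s\sum_i g_{i,x}Y_i$.

Without clipping, its mean would equal the count. By Hoeffding's inequality, each worker clips with probability at most $2e^{-L^2/2}$, so the bias is at most $2nme^{-L^2/2}\le1$. By the same inequality, the estimate is within $L^7\sqrt{ns}$ of its mean except with probability $2e^{-L^2/2}$. A union bound covers all cells.

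A trusted party instead adds Laplace noise of scale $2sL^4$ to each count. The count vector has $\ell_1$-sensitivity at most $2s$, and each error exceeds $2L^7s$ with probability $e^{-L^3}$. □

Using the applicable $\tau$, define

$$s_1=L^5c,\qquad s_{t+1}=3L^3s_1\tau(s_t)/n. \tag{6}$$

**Algorithm 1** Busy-Cell Peeling, run in parallel for all scales $h$

1. Set $C_h=\emptyset$ and $t=1$.
2. While $s_t\ge1$:
   - Worker $i$ sets $R_i=(A_i\cap U_h)\setminus C_h$, replacing it by $\emptyset$ if $|R_i|>s_t$.
   - Apply Lemma 2 with $s=s_t$.
   - Add to $C_h$ every cell whose estimate is at least $2\tau(s_t)$, and increase $t$.
3. Worker $i$ privately sets $Z_{i,h}=1$ if $A_i\cap U_h\not\subseteq C_h$, and $Z_{i,h}=0$ otherwise.

Without a third party, $s_{t+1}=6L^{10}s_1\sqrt{s_t/n}$ and $6L^{10}s_1<\sigma_1$. Induction with (2) gives $s_t<\sigma_t$, so the loop takes at most $r-1$ rounds. With a third party, $s_{t+1}\le s_t/e$ and $s_1\le nL^{-27}$. In either case there are at most $L-1$ iterations.

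### 4.3 Worker Selection in the Platform

Put $\mu=e^{\epsilon-1/L}$ and $N=\lceil(1+4/L)n/L^4\rceil$. By (4), $N\ge B$. Steps 1 and 2 below form the last round.

**Algorithm 2** Volunteer Selection

1. Worker $i$ reports $Z_{i,h}$ for every $h$.
2. With fresh coins, she *volunteers* for at most one scale, choosing each $h$ with probability $\mu^{Z_{i,h}}/L^4$.
3. The platform estimates $\sum_iZ_{i,h}$ by $L^5$ times the sum of the signs from Step 1. Let $\hat h$ be the least scale whose estimate is at most $2n/L^2$, or $H$ if there is none.
4. If more than $N$ workers volunteered for $\hat h$, output $\emptyset$. Otherwise pad these volunteers with dummies to size $N$, draw a uniform $B$-subset, and output its real members.

**Theorem 1.** *The strategy is $(\epsilon,\epsilon_0)$-bilaterally private and runs in polynomial time.*

*Proof.* The transcript depends on $T$ only through $U_0$, which is $\epsilon_0$-private. A worker's data enter at most $L^3$ steps of privacy loss $L^{-4}$, for a total of at most $1/L$.

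Her probability of volunteering for a given scale varies by a factor of at most $\mu$. Her probability of not volunteering lies in $[1-1/L,1]$, so for large $n$ it also varies by at most $\mu$. The total loss is at most $1/L+\ln\mu=\epsilon$. Each step takes polynomial time. □

## 5 Performance Analysis

### 5.1 Guarantee of the Strategy

**Lemma 3.** *Suppose the estimates in Algorithm 1 meet their error bounds.*

1. *Every $x\in C_h$ has $d_x\ge L^2$.*
2. *If some set $K$ with $|K|\le s_1$ contains $A_i\cap U_h$ for all but at most $n/L^3$ workers, then $\sum_iZ_{i,h}\le n/L^2$.*

*Proof.* A cell added in iteration $t$ has count at least $\tau(s_t)\ge L^2$, which proves the first claim.

Call a worker *active* at time $t$ if her residual set $(A_i\cap U_h)\setminus C_h$ lies in $K$ and has size at most $s_t$. Initially, at most $n/L^3$ workers are inactive. Active workers submit their entire residual sets. After iteration $t$, each cell of $K\setminus C_h$ is therefore held by at most $3\tau(s_t)$ of them.

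Their new residual sizes sum to at most $3s_1\tau(s_t)$. By (6), at most $n/L^3$ of them become inactive. When the loop ends, $s_t<1$, so every active worker has $Z_{i,h}=0$, and at most $L\cdot n/L^3$ workers are inactive. □

**Theorem 2.** *Under (1), if $c\le n^{\alpha_r}L^{-32}$, then $G_r\ge(1-O(1/L))e^\epsilon$. With a trusted third party, the same gain is attainable whenever $c\le nL^{-32}$.*

*Proof.* Events of probability $n^{-\omega(1)}$ affect the expected coverage by $n^{-\omega(1)}$. This is negligible because $\mathrm{OPT}\ge1$, and we suppress such terms.

*The final draw.* By Hoeffding's inequality and (4), the estimates in Step 3 overwhelmingly have error at most $L^6\sqrt n\le n/L^2$. Then $\sum_iZ_{i,\hat h}\le3n/L^2$. The expected number of volunteers for $\hat h$ is at most $(1+3/L)n/L^4$, so it exceeds $N$ with probability at most $\exp(-2n/L^{10})$.

A task held by $v$ volunteers is missed with probability at most $(1-B/N)^v$. Condition on everything except Steps 2 and 4. Workers then volunteer independently, so task $x$ is covered with probability at least

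$$1-\prod_{i:\,x\in A_i}\big(1-p\,\mu^{Z_{i,\hat h}}\big),\qquad p=\frac{B}{L^4N}=\big(1-O(1/L)\big)\frac Bn. \tag{7}$$

Let $V=\sum_{x\in T}\min\{1,d_xB/n\}$. By (7), the expected coverage is at least $V/2$. If $V\ge L(B/n)\mathrm{OPT}$, we are done, so assume the opposite.

*A scale that succeeds.* Let $h^*$ be the least $h\ge0$ with $2^{-h}\mathrm{OPT}\le BL^3$. Then $h^*<H$. Let $K$ consist of the cells of $U_{h^*}$ that are not tasks or have $d_x\ge n/B$. By (5),

$$\mathbb E|K|\le Lme^{-\epsilon_0}+2^{-h^*}V\le L^4c.$$

The expected number of workers who hold a cell of $U_{h^*}\setminus K$ is at most $2^{-h^*}(n/B)V\le L^4B$. By Markov's inequality, with probability at least $1-2/L$ we have $|K|\le s_1$, and there are at most $L^5B\le n/L^3$ such workers. Lemma 3 now shows that $\hat h\le h^*$ with probability $1-O(1/L)$.

*Covering the optimal tasks.* Fix an optimal worker set, and assign each task it covers to one member who holds it. If $d_x\ge L^2$, then (7) is at least $pL^2/2\ge e^\epsilon B/n$, since $pL^2\le1$.

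Let $P_i$ be the set of tasks assigned to $i$ that have $d_x<L^2$. By Lemma 3, none of them is ever peeled. Since the sets $U_h$ are nested,

$$P_i\cap U_{h^*}\ne\emptyset\ \text{ and }\ \hat h\le h^*\quad\Longrightarrow\quad Z_{i,\hat h}=1.$$

If $h^*=0$, every nonempty $P_i$ meets $U_{h^*}$ with probability at least $1-1/L$. If $h^*>0$, discard the sets $P_i$ of size less than $\mathrm{OPT}/(BL)$, losing at most $\mathrm{OPT}/L$ tasks. Each task lies in $U_{h^*}$ independently with probability at least $BL^3/(4\,\mathrm{OPT})$. Hence each remaining $P_i$ misses $U_{h^*}$ with probability at most $e^{-L^2/4}$.

By (7), every task not discarded is covered with probability at least $(1-O(1/L))p\mu=(1-O(1/L))e^\epsilon B/n$. Summing over these tasks proves the theorem. □

### 5.2 The Hard Instance

From now on, assume $c\ge n^{\alpha_r}L^{12}$. We choose a number $J$ of levels, an effective level size $\kappa$, and visiting probabilities $p_j$.

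- **Few rounds** ($2^r\le\ln n$): set $J=r$, $\kappa=L^8\sigma_1$ and $p_j=\sigma_j/(L^4\sigma_1)$ for $1\le j\le J$.
- **Many rounds** (otherwise, including $r=\infty$): set $J=1$, $\kappa=L^8\sqrt n$ and $p_1=1/(L^4\sqrt n)$.

In both cases $J\le L$ and $\kappa p_J=L^4$. Also $\kappa\le c/(2L^3)$, using (3) for many rounds. From the definitions and (2),

$$\frac{np_{t+1}^2}{\kappa p_t}=L^{-12}\quad\text{(few rounds, }1\le t<r),\qquad \frac{np_1^2}{\kappa p_1}=L^{-12}\quad\text{(many rounds)}. \tag{8}$$

Put $p_0=B/(Lnm)$. Each cell $x$ independently receives a type $\theta_x\in\{0,\dots,J\}$. Each *busy* type $j\ge1$ has probability $a=\kappa\Lambda/m$, where $\Lambda$ is specified below. The remaining cells have type $0$ and are called *rare*. Given $\theta$, each worker holds each cell $x$ independently with probability $p_{\theta_x}$.

The task set depends on which term of $c$ dominates.

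- If $B^2/n\ge c/2$, every cell is a task and $\Lambda=1$.
- Otherwise, exactly the rare cells are tasks and $\Lambda=e^{\epsilon_0}$, which is finite.

Since $B^2/n\le m$, both choices give $a\le L^{-3}$. In particular $\kappa\le m$, so

$$p_0\le p_J\le\dots\le p_1\le L^{-4},\qquad Ja\le L^{-2}. \tag{9}$$

The expected number of busy tasks is $J\kappa$ in the first case and zero in the second. In either case it is at most $B^2/(nL^2)$.

### 5.3 A Limit on All Protocols

Fix a bilaterally private protocol and a value of its public string. All bounds below are uniform in both. The symbols $\mathbb P$ and $\mathbb E$ refer to running this protocol on the hard instance.

For a transcript prefix $\pi$, let $f_{i,\pi}(A)$ be the probability that worker $i$, holding $A$, sends her messages in $\pi$ in response to the other parties' messages. Define $f_{0,\pi}(T)$ likewise for the requester. Private coins are independent, so

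$$\Pr[\pi\mid T,A_1,\dots,A_n]=f_{0,\pi}(T)\prod_{i=1}^nf_{i,\pi}(A_i). \tag{10}$$

We consider only prefixes that have positive probability on some input. Call a positive function $f$ on subsets of $X$ *flat* if $\max f\le e^\epsilon\min f$. By Definition 1 and (10), every worker factor is flat. Given $(\theta,\pi)$, the workers remain independent, and the law of $A_i$ is its prior reweighted by $f_{i,\pi}$.

For a flat $f$ and a set $A$ drawn from the prior given $\theta$, define

$$\Delta_x(f)=\frac{\mathbb E_A[f(A)\mid x\in A]}{\mathbb E_A[f(A)\mid x\notin A]}-1.$$

This depends only on the types $\theta_{-x}$ of the cells other than $x$, and $-1<\Delta_x(f)\le L$. Moreover,

$$\mathbb E_Af(A)=\mathbb E_A[f(A)\mid x\notin A]\,\big(1+p_{\theta_x}\Delta_x(f)\big), \tag{11}$$

and, by (9),

$$\big|\ln(1+p_j\Delta_x(f))-\ln(1+p_0\Delta_x(f))\big|\le2p_j|\Delta_x(f)|. \tag{12}$$

We compare experiments that differ at a uniformly random cell $x$. Write $\theta^j$ for $\theta_{-x}$ completed by $\theta_x=j$. Let $\mathbb P_j$ be the law of $(x,\theta_{-x},\pi)$ when the workers are drawn from $\theta^j$ but the task set is formed from $\theta^0$, and let $\mathbb E_j$ be its expectation. The requester thus has the same input in all these experiments. Her privacy gives

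$$\mathbb P_0=\mathbb P(\cdot\mid\theta_x=0),\qquad \mathbb P_j\le\Lambda\,\mathbb P(\cdot\mid\theta_x=j). \tag{13}$$

**Lemma 4.** *Let $w(\theta,\pi)$ be any finitely supported distribution on flat functions. For $1\le j\le J$,*

$$\mathbb E_j\,\mathbb E_{f\sim w(\theta^j,\pi)}\Delta_x(f)^2\le\frac{L^2}{\kappa p_j}.$$

*Proof.* Fix $\theta$ and a flat $f$, scaled so that $1\le f\le e^\epsilon$. Let

$$D_x=\mathbb E_A[f\mid x\in A]-\mathbb E_A[f\mid x\notin A].$$

Then $|\Delta_x(f)|\le|D_x|$. The standardized indicators of the events $x\in A$ are orthonormal, so Bessel's inequality gives

$$\sum_xp_{\theta_x}(1-p_{\theta_x})D_x^2\le\mathrm{Var}\,f\le e^{2\epsilon}/4.$$

Hence $\sum_{x:\theta_x=j}\Delta_x(f)^2\le L^2/p_j$. By (13), the quantity in the lemma is at most

$$\frac{\Lambda}{am}\,\mathbb E\,\mathbb E_{f\sim w(\theta,\pi)}\sum_{x:\theta_x=j}\Delta_x(f)^2\le\frac{L^2}{\kappa p_j}.\qquad\square$$

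Let $\pi_t$ be the transcript just before the workers speak in round $t$. Given $\pi_t$, write $f_i$ for worker $i$'s current factor and $f_{i,y}$ for her factor after she also posts $y$. We omit messages she never sends. All these functions are flat, and $\sum_yf_{i,y}=f_i$.

Given the types and $\pi_t$, the workers' next messages are independent. Worker $i$ posts $y$ with probability

$$Q_i(y)=\frac{\mathbb E_Af_{i,y}(A)}{\mathbb E_Af_i(A)}\le e^{2\epsilon}\nu_i(y),\qquad\text{where }\ \nu_i(y)=\frac{f_{i,y}(\emptyset)}{f_i(\emptyset)}. \tag{14}$$

The probability distribution $\nu_i$ depends only on $\pi_t$.

Write $\pi_*$ for $\pi_t$ in the last round. The next lemma says that, at this point, a typical cell of type $J$ still looks rare.

**Lemma 5.** *The laws of $(x,\theta_{-x},\pi_*)$ under $\mathbb P_0$ and $\mathbb P_J$ have total variation distance at most $3L^{-3}$.*

*Proof.* **Few rounds.** Let $\delta_t$ be the maximum, over $t\le j\le r$, of the distance between the laws of $(x,\theta_{-x},\pi_t)$ under $\mathbb P_0$ and $\mathbb P_j$. Only the requester has spoken in $\pi_1$, so $\delta_1=0$.

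Fix $t<j\le r$ and $(x,\theta_{-x},\pi_t)$. Let $Q_i^j$ be the distribution (14) under $\theta^j$. By (11) and (12),

$$\Big|\ln\frac{Q_i^j(y)}{Q_i^0(y)}\Big|\le2p_{t+1}\big(|\Delta_x(f_{i,y})|+|\Delta_x(f_i)|\big).$$

Distributions with a common support satisfy

$$\mathrm{KL}(P\|Q)\le\sum(P-Q)\ln\frac PQ\le\sum\max\{P,Q\}\ln^2\frac PQ.$$

Together with (14), this bounds the divergence between the joint laws of the workers' round-$t$ messages by $8L^2p_{t+1}^2W$, where

$$W=\sum_i\mathbb E_{y\sim\nu_i}\big[\Delta_x(f_{i,y})^2+\Delta_x(f_i)^2\big].$$

By Pinsker's inequality, their total variation distance is at most $\phi=\min\{1,2Lp_{t+1}\sqrt W\}$. The requester's next message has the same conditional law in both experiments. Therefore $\delta_{t+1}\le\delta_t+\mathbb E_0\phi$.

Now $\phi$ is a function of $(x,\theta_{-x},\pi_t)$ with values in $[0,1]$. We may thus evaluate it in the experiment where $x$ has the busier type $t$, at a cost of $\delta_t$. In that experiment, Lemma 4 gives $\mathbb E_tW\le2nL^2/(\kappa p_t)$. By (8),

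$$\mathbb E_0\phi\le\delta_t+\mathbb E_t\phi\le\delta_t+2Lp_{t+1}\sqrt{\frac{2nL^2}{\kappa p_t}}\le\delta_t+3L^{-4}.$$

So $\delta_{t+1}\le2\delta_t+3L^{-4}$, and $\delta_r\le3\cdot2^rL^{-4}\le3L^{-3}$.

**Many rounds.** By (10) and (11), the density of $\mathbb P_0$ with respect to $\mathbb P_1$ on $(x,\theta_{-x},\pi_*)$ is $\prod_ie^{u_i}$, where

$$u_i=\ln\frac{1+p_0\Delta_x(f_{i,\pi_*})}{1+p_1\Delta_x(f_{i,\pi_*})}.$$

Each $e^{u_i}$ is itself a density with respect to $\mathbb P_1$. It describes the experiment in which only worker $i$ holds $x$ with probability $p_0$ in place of $p_1$. Hence $\mathbb E_1e^{u_i}=1$.

By (12), $|u_i|\le1$, so $e^{u_i}\le1+u_i+u_i^2$ and therefore $-\mathbb E_1u_i\le\mathbb E_1u_i^2$. Using (12), Lemma 4 and (8),

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_i\mathbb E_1u_i^2\le\frac{4np_1^2L^2}{\kappa p_1}=4L^{-10}.$$

Pinsker's inequality completes the proof, for any number of rounds. □

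To treat the last round, define $\Gamma_\theta(f)=\frac1m\sum_{z\in X}|\Delta_z(f)|$.

**Lemma 6.** *For the complete transcript $\pi$, we have $\mathbb E\max_i\Gamma_\theta(f_{i,\pi})=O(1/L)$.*

*Proof.* Use the notation of (14) for the last round, and put $\lambda=L^2$. Let $w(\theta,\pi_*)$ choose $f_{i,y}$ by giving the pair $(i,y)$ weight proportional to $\nu_i(y)e^{\lambda\Gamma_\theta(f_{i,y})}$.

Conditionally on $(\theta,\pi_*)$, Jensen's inequality and (14) bound the expected maximum by

$$\frac{2\epsilon+\ln n}{\lambda}+\frac1\lambda\ln\Big(\frac1n\sum_{i,y}\nu_i(y)e^{\lambda\Gamma_\theta(f_{i,y})}\Big)\le\frac3L+\mathbb E_{f\sim w(\theta,\pi_*)}\Gamma_\theta(f). \tag{15}$$

The inequality uses $\psi(\lambda)\le\lambda\psi'(\lambda)$ for the logarithmic moment generating function $\psi$, which is convex and vanishes at zero.

Next we show that $w$ is stable under changing $\theta_x$ from $0$ to $J$. Scale $f$ to $[1,e^\epsilon]$. For $z\ne x$, the numerator and denominator defining $\Delta_z(f)$ each change by at most $p_Je^\epsilon$. Thus $\Delta_z(f)$ changes by at most $2p_Je^{2\epsilon}\le2L^{-2}$, while $\Delta_x(f)$ is unchanged. Hence $\Gamma_\theta(f)$ changes by at most $2L^{-2}$, and

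$$w(\theta^0,\pi_*)\le e^4\,w(\theta^J,\pi_*). \tag{16}$$

Let $\Phi=\mathbb E_{f\sim w(\theta^0,\pi_*)}|\Delta_x(f)|$. This is a function of $(x,\theta_{-x},\pi_*)$ with values in $[0,L]$. Write $\Gamma_\theta$ as an average over the uniform cell $x$, and separate the event $\theta_x\ne0$. Then

$$\begin{aligned}\mathbb E\,\mathbb E_{f\sim w(\theta,\pi_*)}\Gamma_\theta(f)&\le LJa+\mathbb E_0\Phi\\&\le L^{-1}+3L^{-2}+\mathbb E_J\Phi\\&\le L^{-1}+3L^{-2}+\frac{e^4L}{\sqrt{\kappa p_J}}=O(1/L).\end{aligned}$$

The second line uses (9) and Lemma 5. The third uses (16), Cauchy–Schwarz and Lemma 4. Taking expectations in (15) proves the lemma. □

**Theorem 3.** *Under (1), for every $r\in\{1,2,\dots,\infty\}$, if $c\ge n^{\alpha_r}L^{12}$, then $G_r\le1+O(1/L)$.*

*Proof.* Given $(\theta,\pi)$, worker $i$ holds a rare cell $x$ with probability

$$p_0\,\frac{1+\Delta_x(f_{i,\pi})}{1+p_0\Delta_x(f_{i,\pi})}\le p_0\big(1+|\Delta_x(f_{i,\pi})|\big).$$

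Her conditional expected number of rare cells is thus at most $mp_0(1+\Gamma_\theta(f_{i,\pi}))$. The output $S$ is determined by $\pi$ and has at most $B$ members. Counting all busy tasks as covered and applying Lemma 6 gives

$$\mathbb E\,\mathrm{cov}(S)\le\frac{B^2}{nL^2}+Bmp_0\big(1+O(1/L)\big)=\big(1+O(1/L)\big)\frac{B^2}{nL}. \tag{17}$$

This bound survives averaging over the public string.

To bound OPT, call $(i,x)$ a *visit* if $x$ is rare and $x\in A_i$. The expected number of visits is $(1-Ja)B/L$. Call a visit *good* if no other worker holds $x$ and there are fewer than $B$ other visits.

Given that $(i,x)$ is a visit, the first condition fails with probability at most $np_0\le1/L$. The second fails with probability at most $1/L$, by Markov's inequality. If a good visit exists, there are at most $B$ visits in total, so all their workers can be hired. Good visits concern distinct tasks. Hence OPT is at least the number of good visits, and

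$$\mathbb E\,\mathrm{OPT}\ge(1-2/L)(1-Ja)B/L. \tag{18}$$

A protocol of gain $g$ satisfies $\mathbb E\,\mathrm{cov}(S)\ge g(B/n)\,\mathbb E\,\mathrm{OPT}$. Comparing (17) with (18) gives $g\le1+O(1/L)$. □

## 6 Consequences

The following statements result from substituting into Lemma 1 and Theorems 2 and 3, under assumption (1).

**Effect of the Budget:** Fix $\epsilon$ and $r$, let tasks be public, and take $B=\lfloor n^\beta\rfloor$ for a constant $0<\beta<1$. Put

$$\beta_r=\frac{1+\alpha_r}2=\frac34-\frac1{4(2^r-1)}.$$

Then $G_r\to e^\epsilon$ if $\beta<\beta_r$, and $G_r\to1$ if $\beta>\beta_r$. Because the negative statement holds for public tasks, it holds under any definition of requester privacy. A trusted third party attains gain $e^\epsilon-o(1)$ for every $\beta<1$.

TABLE 2: Thresholds for fixed $\epsilon$, up to polylogarithmic factors

| Rounds | 1 | 2 | 3 | 4 | Unlimited |
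|---|---|---|---|---|---|
| Critical clutter | $1$ | $n^{1/3}$ | $n^{3/7}$ | $n^{7/15}$ | $n^{1/2}$ |
| Critical budget, public tasks | $n^{1/2}$ | $n^{2/3}$ | $n^{5/7}$ | $n^{11/15}$ | $n^{3/4}$ |

**Effect of the Number of Grids:** Take a $k\times k$ grid and impose Definition 1 with $\epsilon_0=\ln k$, the numerical level used for the requester in [1]. Then $c=B^2/n+k$. Once $k\ge L^{12}$, every one-round protocol has gain at most $1+o(1)$, at every budget allowed by (1). Once $k\ge L^{12}\sqrt n$, the same holds for any number of rounds.

**Effect of One More Round:** For each fixed $r$, an additional round can improve the approximation ratio polynomially when $\epsilon$ grows with $n$. Take public tasks, $m=n$, $\beta=(\beta_r+\beta_{r+1})/2$ and $e^\epsilon=n^\eta$, where $\eta=(\alpha_{r+1}-\alpha_r)/100$. Then $G_r=1+o(1)$, while $G_{r+1}=(1-o(1))n^\eta$.

## 7 Conclusion

We determined when worker selection without a trusted third party can protect whole location matrices and still beat random selection. For equal charges and fixed $\epsilon$, the optimal gain falls from $e^\epsilon$ to $1$ as the clutter $B^2/n+me^{-\epsilon_0}$ crosses a polylogarithmic window around $n^{(2^{r-1}-1)/(2^r-1)}$. In the one-round architecture of [1], matrix-level privacy therefore leaves no worst-case advantage once the budget is somewhat above $\sqrt n$.

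The results are asymptotic and concern pure, information-theoretic privacy. They do not restrict cryptographic protocols or performance on particular datasets. We have not optimized the logarithmic factors, and the gain inside the window remains open.
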